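\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheoremstyle{stmt}{3pt}{3pt}{\itshape}{}{\bfseries}{}{1em}{(\thmnumber{#2})}
\theoremstyle{stmt}
\newtheorem{stmt}{}[section]
\newcommand{\xhdr}[1]{\paragraph{\bf #1.}}
\newcommand{\rf}[1]{(\ref{#1})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Treating Likes Alike Creates Inequity:\\ Which Simple Models Turn Disadvantage into Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Mullainathan showed that a predictor which averages applicants over cells turns disadvantage into bias: refitting it with access to group membership works against the disadvantaged group, even though membership is irrelevant to the quantity being predicted. They asked whether their theory extends to linear models and other restricted function classes. We determine exactly which classes have this effect. For any closed class containing the constants, convex or not, refitting by group can never raise equity if and only if the class is defined by pairwise constraints on how far one applicant may be scored above another. For classes invariant under shifts, these are precisely the (possibly asymmetric) Lipschitz conditions of individual fairness. The most accurate individually fair predictor spends any allowance that its metric gives to group membership against every disadvantaged applicant it does not score exactly. Linear regression, in contrast, can give every disadvantaged applicant a bonus, and both of Kleinberg and Mullainathan's theorems fail for it. We then show that a quantitative form of the bias holds for every measure of complexity under which minima, maxima and shifts are cheap, including the size of a neural network and the number of variables consulted. At all but boundedly many budgets, the best model is either nearly exact or explicitly biased by an amount at least proportional to its error.
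\end{abstract}

\section{Introduction}

The predictions used to screen people for jobs, loans and university places are nearly always drawn from a restricted family. The family may be chosen to be readable, like shallow decision trees, or easy to estimate, like linear functions. It may also be chosen to be fair, as when similar applicants are required to receive similar scores \cite{dwork}.

Kleinberg and Mullainathan \cite{km} found that such a restriction can carry a cost in equity. In their model, an applicant's productivity is determined by features other than group membership, but a disadvantaged group becomes steadily rarer as productivity rises. They proved two things about simple predictors that divide the applicants into cells and report the average of each cell.
\begin{itemize}
\item {\em Improvability.} Some other predictor admits applicants who are both more productive and more often from the disadvantaged group.
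\item {\em Bias.} If the predictor ignores group membership, then recomputing its averages separately for each group raises efficiency and lowers equity. An attribute that was useless has become valuable, and its use harms the disadvantaged.
\end{itemize}

Cell averages are a special kind of model, and the proofs rely on each score being the true mean of the people who receive it. It was therefore left open in \cite{km} whether the results hold for linear approximation, or for approximation by a general restricted class. That paper also asks for robust conditions under which a model with a fixed budget will choose to spend part of it on group membership. These questions decide how much the theory says about simplicity in general.

\xhdr{The present work: The source of the bias}
We show that the guarantee of bias comes from one particular kind of restriction, the requirement to {\em treat likes alike}. Call a constraint a {\em similarity constraint} if it has the form ``$x$ may not score $s$ or more while $y$ scores $t$ or less,'' where $s>t$. Placing two applicants in one cell is a family of such constraints. So is requiring that a better credential never lower a score, and so is the Lipschitz condition of individual fairness.

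\xhdr{The present work: Summary of results}
Our first result is a classification. Fit a model from a given class to the whole population, and then refit it to each group. If the class is defined by similarity constraints, then in every population with disadvantage, no advantaged applicant's score falls, no disadvantaged applicant's score rises, and equity does not rise at any admission rate. For {\em every} other class there is a population with disadvantage in which refitting strictly raises equity at some rate.

This has consequences in two directions. Individual fairness turns disadvantage into bias in the same way that stereotyping does. If the similarity metric gives any positive weight to group membership, the most accurate fair predictor ranks each disadvantaged applicant strictly below an otherwise identical advantaged one, unless it scores both perfectly. On the other side, the theory does not extend to linear models. With three Boolean features, least squares can favor every disadvantaged applicant, and can misrank applicants while remaining impossible to improve.

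Our second result recovers the bias in quantitative form for general-purpose models. It applies to any measure of complexity under which a few minima, maxima and shifts are cheap. At all but boundedly many budgets, the best model almost never favors the disadvantaged group by much. Unless it is nearly exact, it also penalizes that group, by an amount proportional to its squared error, on applicants who account for half of this error. The bounds do not depend on the number of features, and the disadvantage condition need only hold approximately.

\xhdr{Scope of Results}
We fit models to the population by least squares; the main positive implication extends to other losses. The classification concerns what a class guarantees in all populations, and the counterexamples it produces may be very unbalanced. Section~\ref{sec:disad} gives a sharp condition under which linear models are still biased on average. Finally, our classification is of the bias theorem. For improvability we give a counterexample for linear models and a version for similarity constraints, but not a characterization.

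\section{An Informal Overview of the Argument}

Suppose that a model gives some disadvantaged applicants higher scores than advantaged applicants with the same features. We can {\em repair} it by choosing a threshold and moving each such pair of scores to the point between them that is nearest the threshold. If the threshold is drawn from a suitable distribution, the expected error falls at every one of these feature vectors. The repair needs no knowledge of any applicant's productivity, and it uses only minima and maxima. Hence an optimal model has nothing to repair when these operations are free, and little to repair when they are cheap.

For the converse, consider a smallest set of applicants whose desired scores the class cannot produce simultaneously. One of them must absorb an error, and by choosing the weights we can decide which. Disadvantage allows the advantaged group's model to put the error on the weakest of them, and the disadvantaged group's model to put it on the strongest. If there is also someone in the middle, then an error on this person favors the disadvantaged group in one of these two comparisons, whichever way it points. So a class that is always biased can only have obstructions involving two applicants.

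\section{A Model of Restricted Prediction}

\subsection{Applicants, Fits, and Admission Rules}

Let $X$ be a finite set of feature vectors. Scores lie in a non-degenerate closed interval $K$, possibly all of $\R$. There is an advantaged group $A$ and a disadvantaged group $D$. An {\em instance} consists of an injective productivity function $f:X\to K$ and positive masses $a(x)$ and $d(x)$ of $A$-applicants and $D$-applicants at each $x$. The masses sum to $1$ and satisfy the condition of \cite{km}:

\begin{stmt}\label{disad}
{\em (Disadvantage condition.)} The ratio $a(x)/d(x)$ is strictly increasing in $f(x)$.
\end{stmt}

We write $\mu=a+d$, and $p=a/\mu$ for the share of group $A$ at each feature vector. Expectations $E$ and norms $\|\cdot\|_3$ are taken with respect to $\mu$.

A {\em rule} is a pair $(u,v)$ of functions from $X$ to $K$, giving the scores of $A$-applicants and $D$-applicants respectively. Its loss is
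$$L(u,v)=E[e],\qquad\mbox{where } e=p\,(u-f)^2+(1-p)(v-f)^2 .$$

\xhdr{Model classes}
A {\em model class} is a closed set $H\subseteq K^X$ containing the constant functions. For positive weights $w$, a {\em $w$-fit} is a minimizer of $\sum_x w(x)(h(x)-f(x))^2$ over $h\in H$. Fits exist because $H$ is closed, but they need not be unique. By {\em fits $g,u,v$} we mean any $\mu$-fit $g$, any $a$-fit $u$ and any $d$-fit $v$. We call the passage from the group-agnostic rule $(g,g)$ to the rule $(u,v)$ {\em splitting}. Splitting never increases the loss, which is the decision-maker's reason to do it. When $H$ consists of the functions that are constant on the cells of a partition, it is the operation $\chi$ of \cite{km}.

\begin{stmt}\label{simdef}
A {\em similarity constraint} $(x,y,s,t)$, with $x,y\in X$ and $s>t$, forbids the functions $h$ that have both $h(x)\ge s$ and $h(y)\le t$.
\end{stmt}

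For example, any $m:X\times X\to[0,\infty]$ defines a {\em Lipschitz class}
$$H_m=\{h: h(x)-h(y)\le m(x,y)\mbox{ for all }x,y\},$$
which is given by the constraints with $s-t>m(x,y)$. When $m$ is a metric, this is individual fairness \cite{dwork}. When $m$ takes only the values $0$ and $\infty$, we call $H_m$ a {\em monotone class}; it consists of the functions that respect a preorder. If such an $m$ is also symmetric, we get the class of a partition.

\xhdr{Efficiency and equity}
Applicants are admitted in decreasing order of score, with ties broken at random. Formally, a {\em cutoff} is a function $P:\R\to[0,1]$ equal to $0$ below some threshold and to $1$ above it. At admission rate $r\in(0,1]$, the rule $(u,v)$ uses a cutoff with $\sum_x(aP(u)+dP(v))=r$. Its {\em efficiency} at $r$ is the mean productivity of those admitted, and its {\em equity} at $r$ is the fraction of them who belong to $D$.

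\subsection{Main Results}

\xhdr{First Result: The Classes That Turn Disadvantage into Bias}
Call an instance {\em reversing} for $H$ if, for every choice of fits, splitting strictly raises equity at some rate and $u(x)<v(x)$ for some $x$.

\begin{stmt}\label{main}
For any model class $H$, the following are equivalent.
\begin{itemize}
\item[(i)] In every instance and for all fits, splitting does not raise equity at any rate.
\item[(ii)] In every instance, all fits satisfy $u(x)\ge g(x)\ge v(x)$ for every $x$.
\item[(iii)] $H$ is closed under pointwise minimum and maximum.
\item[(iv)] $H$ is the set of functions obeying some family of similarity constraints.
\end{itemize}
If these conditions fail, then $H$ has a reversing instance.
\end{stmt}

In particular, a class has a reversing instance whenever it can fit any two feature vectors but cannot fit everything. This is the usual situation for linear functions, polynomials of bounded degree, and trees or networks of bounded size.

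For classes invariant under shifts, we can also classify a stronger and a weaker conclusion. A {\em compression} is a non-decreasing $1$-Lipschitz map $\psi:\R\to\R$. Below, ``never'' ranges over all instances and fits, and in (a) and (b) over all rates.

\begin{stmt}\label{shift}
Let $K=\R$ and let $H$ be a model class that is closed under adding constants.
\begin{itemize}
\item[(a)] Splitting never lowers efficiency and never raises equity if and only if $H$ is a monotone class.
\item[(b)] Splitting never raises equity if and only if $H$ is a Lipschitz class.
\item[(c)] Splitting never lowers the mean score of $A$ and never raises the mean score of $D$ if and only if $\psi\circ h\in H$ for all $h\in H$ and all compressions $\psi$.
\end{itemize}
For these classes the changes are strict whenever $f\notin H$ (at some rate, in (a) and (b)). A linear space has any of the three properties if and only if it is the class of a partition.
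\end{stmt}

Part (a) is the full conclusion of the bias theorem in \cite{km}. Part (c) covers, for example, the decision trees with at most $k$ leaves, where the tree itself is chosen afresh for each group.

The effect does not require two separately fitted models. It also appears within a single predictor that is individually fair across the two groups.

\begin{stmt}\label{fair}
Let $K=[0,1]$, let $m$ be a pseudometric on $X$, and let $\eps>0$. Define the distance between applicants with features $x$ and $y$ to be $m(x,y)$ if they are in the same group, and $m(x,y)+\eps$ otherwise. In any instance, let $(u,v)$ minimize the loss among rules that are $1$-Lipschitz for this distance. Then for every $x$, either $u(x)>v(x)$ or $u(x)=v(x)=f(x)$.
\end{stmt}

Without the fairness constraint the best rule is $(f,f)$, so the constraint is what causes the bias.

\xhdr{Second Result: Bias at Almost Every Budget}
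The {\em repair} of $(u,v)$ with threshold $t\in\R$ and margin $b\ge0$ is the rule
$$u'=\max\{u,\ \min\{v,t\}+b\},\qquad v'=\min\{v,\ \max\{u-b,t\}\},$$
with scores then truncated to $K$. Take $K=[0,1]$. A {\em complexity scale with cost $\kappa$} is a sequence $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ of non-empty sets of rules such that every repair of a rule in $\mathcal C_n$ lies in $\mathcal C_{n+\kappa}$.

The rules that consult at most $n$ variables, with group membership counted as one of them, form a scale with cost $1$. ReLU networks with $n$ units and one output for each group form a scale with constant cost. If group membership is an ordinary input, a repair at most doubles the size of a network, or the depth of a decision tree, up to an additive constant. These then form scales when the budgets grow geometrically.

For this result we replace \rf{disad} by a quantitative condition that tolerates exceptions. A population has {\em slope $\lambda>0$ and deviation $\xi$} if there is an $F:[0,1]\to[0,1]$ with
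$$F(s')-F(s)\ge\lambda(s'-s)\ \mbox{ for } s'>s,\qquad \|p-F\circ f\|_3\le\xi .$$
Every instance has some positive slope with deviation $0$.

\begin{stmt}\label{budget}
Fix a population with slope $\lambda$ and deviation $\xi$, a complexity scale with cost $\kappa$, and $\eta>0$. Let $\beta=\max\{3(\eta/\lambda)^{1/3},\,5\xi/\lambda\}$. For all but at most $2\kappa/\eta$ budgets $n$, every $(u,v)\in\mathcal C_n$ whose loss is within $\eta/2$ of the infimum over $\mathcal C_n$ satisfies
\begin{itemize}
\item[(a)] $\|\max\{v-u,0\}\|_3\le\beta$, and
\item[(b)] $E[\,e\cdot\one\{u-v\le c\}\,]\le 17c/\lambda$ for every $c\ge\beta$.
\end{itemize}
In particular, either its loss $L$ is at most $34\beta/\lambda$, or the feature vectors with $u(x)-v(x)>\lambda L/34$ carry at least half of the loss and have mass at least $L/2$.
\end{stmt}

In the second case every optimal rule uses group membership, although it competes with group-agnostic rules on the same budget. This answers the budget question of \cite[Section 8]{km} when performance is measured by squared error.

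\section{Examples and Basic Phenomena}

\subsection{An Individually Fair Predictor}\label{sec:twopoint}

Let $X=\{x,y\}$ with $f(x)=1$ and $f(y)=0$. Let $a(x)=d(y)=3/8$ and $a(y)=d(x)=1/8$, and require the scores of $x$ and $y$ to differ by at most $0.2$. Listing the value at $x$ first, the fits are
$$g=(0.6,\,0.4),\qquad u=(0.8,\,0.6),\qquad v=(0.4,\,0.2).$$
No applicants are merged, and $g$ ranks them perfectly. But the constraint ties each applicant's score to the composition of the population being fitted. After splitting, every $A$-applicant outranks every $D$-applicant.

\subsection{Both Theorems Fail for Linear Models}

Say that a rule {\em misranks} if some applicant scores at least as high as a strictly more productive one.

\begin{stmt}\label{linear}
Let $H$ be the affine functions on $\{0,1\}^3$. There is an instance, with $f$ increasing in each feature, in which $v(x)>u(x)$ for all $x$. Splitting never lowers equity in this instance, and raises it at some rate. The rule $(u,v)$ misranks, yet at every rate, any admitted set with higher equity has lower efficiency.
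\end{stmt}

\begin{proof}
Let $\sigma=2(x_1+x_2+x_3)-3$. Begin with the following data, where $a$ and $d$ are the masses of each single feature vector.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\sigma$ & vectors & $f_0$ & $32a$ & $32d$ & $26f_0-(7\sigma-2)$\\\hline
$3$&$1$&$1$&$3$&$1$&$7$\\
$1$&$3$&$0$&$3$&$1$&$-5$\\
$-1$&$3$&$0$&$1$&$3$&$9$\\
$-3$&$1$&$-1$&$1$&$3$&$-3$\\\hline
\end{tabular}
\end{center}
Under the weights $a$, the last column is orthogonal to $1$ and to $\sigma$, and hence by symmetry to each $x_i$. So the $a$-fit of $f_0$ is $(7\sigma-2)/26$. In the same way the $d$-fit is $(7\sigma+2)/26$, and the $\mu$-fit is $\sigma/4$.

To break ties, let $f=f_0+\ell$ with $\ell=(4x_1+5x_2+6x_3)/100$. This adds $\ell$ to each fit. Now $f,g,u,v$ all put $X$ in the same strict order as $\ell$, and $v-u=2/13$. Also $v(1,0,0)>u(0,1,0)$ although $f(1,0,0)<f(0,1,0)$, so the rule misranks. Multiply $a$ by $1+\tau\ell$ for a small $\tau>0$ and renormalize. Then \rf{disad} holds, and by continuity the common order, the misranking and the inequality $v>u$ persist.

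The rule $(g,g)$ admits the same applicants as $(u,u)$. The claim about equity therefore follows from \rf{equity} below, with the names of the groups exchanged.

Finally, fix a rate. If no $A$-applicant is admitted or no $D$-applicant is rejected, equity cannot be raised. Otherwise let $\alpha$ be the least productivity of an admitted $A$-applicant, and $\delta$ the greatest productivity of a rejected $D$-applicant. Since $v>u$ and both increase with $f$, we have $\alpha>\delta$. The admitted set maximizes the sum of $f-\alpha$ over its $A$-applicants plus the sum of $f-\delta$ over its $D$-applicants. Hence a set of the same size with an extra mass $z>0$ from $D$ has total productivity lower by at least $(\alpha-\delta)z$.
\end{proof}

Before the weights are perturbed, $u$ and $v$ have the same slopes. So the same conclusions hold for a single regression that includes an indicator of group membership.

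\section{Proof of First Result: The Classes That Create Bias}

\subsection{The Effect of a Random Repair}

Let $I_b(x)=[u(x)-b,\,v(x)]$, which is empty if $u(x)-b>v(x)$. Where it is empty, the repair changes nothing. Elsewhere, before truncation, the new scores are $z+b$ and $z$, where $z$ is the point of $I_b(x)$ nearest to $t$.

\begin{stmt}\label{repair}
Repair any rule with margin $b$ and a random threshold $T$ having distribution function $G$. The expected decrease in loss is at least
$$2\,E\left[\int_{I_b}\Big((s-f)(G(s)-p)-b\,p\,(1-G(s))\Big)\,ds\right].$$
\end{stmt}

\begin{proof}
At a feature vector with $I_b$ non-empty,
\begin{align*}
(v-f)^2-(z-f)^2&=\int_{I_b}2(s-f)\,\one\{T\le s\}\,ds,\\
(u-f)^2-(z+b-f)^2&=-\int_{I_b}2(s+b-f)\,\one\{T>s\}\,ds .
\end{align*}
Weight these by $1-p$ and $p$, average over $T$, and use $(1-p)G-p(1-G)=G-p$. Truncation to $K$ can only lower the loss further.
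\end{proof}

For $b=0$ and a single feature vector, this is Karlin and Rubin's method of making a decision rule monotone \cite{kr}, with group membership as the observation. What matters here is that one threshold serves all feature vectors at once.

\begin{stmt}\label{stable}
In any instance, if no repair with margin $0$ lowers the loss of $(u,v)$, then $u\ge v$. If the same holds for all sufficiently small margins, then $u(x)=v(x)$ only when both equal $f(x)$.
\end{stmt}

\begin{proof}
By \rf{disad}, there is a continuous, strictly increasing distribution function $G$ on $\R$ with $G\circ f=p$. Then $q_x(s)=(s-f(x))(G(s)-p(x))$ is continuous, and positive for $s\ne f(x)$. If $u(x)<v(x)$ for some $x$, the bound in \rf{repair} with $b=0$ is positive, so some threshold lowers the loss. Hence $u\ge v$.

Each $I_b$ now has length at most $b$. If $u(x)=v(x)\ne f(x)$, the bound is at least
$$2\mu(x)\int_{v(x)-b}^{v(x)}q_x(s)\,ds-2b^2,$$
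which is positive for small $b>0$.
\end{proof}

The first assertion holds for any loss that is absolutely continuous in the score $s$ and whose derivative has the sign of $s-f$: we put this derivative in place of $2(s-f)$. It also holds for a linear objective like that of \cite{dwork}, where $s\in[0,1]$ is a probability of admission and the loss is $(c-f)s$ for a cost $c$ that is not a value of $f$. Here we take $T=0$ with probability $G(c)$ and $T=1$ otherwise. The expected gain wherever $u<v$ is then $(v-u)(c-f)(G(c)-G(f))>0$.

\begin{proof}[Proof of \rf{fair}]
A rule is feasible exactly when $u,v\in H_m$ and $|u-v|\le\eps$. Minima, maxima and shifts preserve the Lipschitz condition, and before truncation a repair has $u'-v'=\max\{u-v,b\}$. Truncation increases no differences. So all repairs with $b\le\eps$ are feasible, and \rf{stable} applies.
\end{proof}

The same statement covers proxies. Suppose the distance ignores group membership but gives weight $\eps$ to an irrelevant binary attribute, whose distribution depends only on the group and which is more common in $A$. The applicants with and without this attribute then satisfy \rf{disad}, so those without it are penalized.

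The next fact passes from scores to equity. It does not use \rf{disad}.

\begin{stmt}\label{equity}
If $u\ge g\ge v$, then the equity of $(u,v)$ is at most that of $(g,g)$ at every rate. If $v(x)<\theta<u(x)$ for some $x$, it is strictly smaller at the rate where $(u,v)$ uses the cutoff $\one\{s>\theta\}$.
\end{stmt}

\begin{proof}
Let $P$ and $Q$ be the cutoffs of $(g,g)$ and $(u,v)$ at a given rate. Any two cutoffs are pointwise comparable. If $Q\le P$, then $Q(v)\le P(g)$, so $(u,v)$ admits no more $D$-applicants. If $Q\ge P$, then $Q(u)\ge P(g)$, so it admits no fewer $A$-applicants, which is equivalent.

If the equities are equal, the two rules admit the same mass from each group. In either case this forces first one and then the other of $Q(u),Q(v)$ to equal $P(g)$ everywhere, since $Q(u)\ge Q(v)$ and all masses are positive. That is impossible when $Q(u(x))=1$ and $Q(v(x))=0$.
\end{proof}

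\subsection{Constructing a Reversing Instance}

Say that $\phi\in K^X$ is {\em attainable on} $S\subseteq X$ if members of $H$ approximate it arbitrarily well on $S$. Every $\phi$ is attainable on singletons, and $\phi$ is attainable on $X$ exactly when $\phi\in H$. Let $H_{xy}$ be the closure of $\{(h(x),h(y)):h\in H\}$.

\begin{stmt}\label{approx}
Let $\phi$ be attainable on $S$, and fix positive weights on $S$ and $\delta>0$. If the weights outside $S$ are small enough and $f$ is close enough to $\phi$, then every fit $h$ has $|h-\phi|<\delta$ on $S$.
\end{stmt}

\begin{proof}
Let $w_0$ be the least weight on $S$, and choose $h_0\in H$ with $\sum_S w(h_0-\phi)^2<w_0\delta^2/4$. Under the stated conditions the whole loss of $h_0$ is below $w_0\delta^2/4$, and $|f-\phi|<\delta/2$. Every fit is then within $\delta/2$ of $f$ on $S$.
\end{proof}

\begin{stmt}\label{reverse}
Let $S$ be a minimal set on which $\phi$ is not attainable. Then $H$ has a reversing instance in each of the following cases.
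\begin{itemize}
\item[(a)] $|S|\ge3$.
\item[(b)] $S=\{x,y\}$ with $\phi(x)>\phi(y)$, and the point of $\{s:(s,\phi(y))\in H_{xy}\}$ nearest to $\phi(x)$ is unique and lies above $\phi(x)$.
\item[(c)] $S=\{x,y\}$ with $\phi(x)>\phi(y)$, and the point of $\{t:(\phi(x),t)\in H_{xy}\}$ nearest to $\phi(y)$ is unique and lies below $\phi(y)$.
\end{itemize}
\end{stmt}

\begin{proof}
The problem has a symmetry: negate all scores and productivities, exchange the two groups, and exchange admission with rejection. This preserves \rf{disad} and the property of being reversing, and it turns (c) into (b). So we treat (a) and (b). Rescaling the weights does not change a fit, so we leave them unnormalized.

Fix a linear order on $X$ along which $\phi$ is non-decreasing, and let $j$ and $k$ be the first and last elements of $S$. In case (a), let $i$ be any other element of $S$. In case (b), let $i=x=k$. Choose $\delta>0$ so that distinct values of $\phi$ differ by at least $4\delta$, and every $h\in H$ differs from $\phi$ by at least $4\delta$ somewhere on $S$.

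We will construct weights $w,w^+,w^-$, first on $S$. Each claim in Steps 1 and 2 holds once the weights outside $S$ are small enough and $f$ is close enough to $\phi$. We arrange this in Step 3.

\medskip\noindent{\bf Step 1:} {\em Weights that put the error on $i$.}
Let $w=1$ on $S\setminus\{i\}$, where $\phi$ is attainable by minimality. Fix $w(i)>0$ small enough for \rf{approx}. Every $w$-fit $h$ then satisfies
$$|h-\phi|<\delta\ \mbox{ on } S\setminus\{i\},\qquad\mbox{and therefore}\qquad |h(i)-\phi(i)|\ge4\delta .$$

In case (b) we can force $h(i)>\phi(i)$. Let $\phi(x)+\Delta$ be the nearest point in the hypothesis. The segment $[\phi(x)-\Delta,\phi(x)]\times\{\phi(y)\}$ misses the closed set $H_{xy}$, so we may suppose that $\delta$ was chosen less than their distance in the maximum norm. Comparing $h$ with a member of $H$ close to $(\phi(x)+\Delta,\phi(y))$ on $S$ gives $|h(x)-\phi(x)|<\Delta+\delta$. Since also $|h(y)-\phi(y)|<\delta$, the pair $(h(x),h(y))$ would be within $\delta$ of the segment if $h(x)\le\phi(x)$.

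\medskip\noindent{\bf Step 2:} {\em Tilted weights that put the error on an end of $S$.}
Let $w^+=\pi w$, where $\pi>0$ is strictly increasing along the order. Choose $\pi$ first on $S\setminus\{j\}$. Then choose $\pi(j)$ so small that $w^+(j)<w^+(i)/2$ and, by \rf{approx}, every $w^+$-fit is within $\delta$ of $\phi$ on $S\setminus\{j\}$. This respects the order because $j$ is first in $S$. Extend $\pi$ to $X$. In case (a), define $w^-$ symmetrically, using a decreasing factor that is very small at $k$.

\medskip\noindent{\bf Step 3:} {\em The remaining weights and the function $f$.}
Make $w$ so small outside $S$ that the requirements above are met and $w^\pm(X\setminus S)<w^\pm(i)/2$. Choose $f\in K^X$ strictly increasing along the order and close enough to $\phi$. We may assume that $f$ has a unique $w$-fit $h$. Indeed, in a Euclidean norm, moving $f$ slightly toward one of its nearest points in $H$ makes that point the only nearest one.

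\medskip\noindent{\bf Step 4:} {\em The instance.}
We may assume $h(i)\ge\phi(i)+4\delta$. This was forced in case (b). In case (a), the other possibility reduces to this one by the symmetry, with $w^-$ in place of $w^+$.

Put $d=w$ and $a=\tau w^+$ for a small $\tau>0$, so that \rf{disad} holds. Then $v=h$, and $u$ is a $w^+$-fit. As $\tau\to0$, the $\mu$-fits remain bounded and each of their limit points is a $w$-fit, so they all converge to $h$. Choose $\theta\in(\phi(i)+\delta,\phi(i)+2\delta)$ that is not a value of $h$, and let $U=\{h>\theta\}$. Fix $\tau$ so small that $\{g>\theta\}=U$ for every $\mu$-fit $g$.

We have $u(i)<\theta<v(i)$. Let $B=\{z\in S:\phi(z)>\phi(i)\}$. By Steps 1 and 2,
$$U\supseteq B\cup\{i\},\qquad \{u>\theta\}\subseteq B\cup\{j\}\cup(X\setminus S).$$
Since $a(j)+a(X\setminus S)<a(i)$, it follows that $a(\{u>\theta\})<a(U)$.

Consider the rate at which $(u,v)$ admits exactly the applicants scoring above $\theta$. It admits every $D$-applicant in $U$, and its total admitted mass is less than $\mu(U)$. At this rate $(g,g)$ admits only applicants in $U$, and not all of them. It treats the groups alike at each feature vector, so it rejects a positive mass of the $D$-applicants in $U$. Hence splitting strictly raises equity.
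\end{proof}

\subsection{Proof}

\begin{proof}[Proof of \rf{main}]
If $\max\{h,h'\}$ violates a similarity constraint $(x,y,s,t)$, then so does whichever of $h,h'$ is larger at $x$. If $\min\{h,h'\}$ violates it, then so does whichever is smaller at $y$. Thus (iv) implies (iii).

Assume (iii). A repair with margin $0$ is unchanged when its threshold is moved to the nearest point of $K$, so it maps $H\times H$ to itself. The pair $(u,v)$ minimizes $L$ over $H\times H$, and \rf{stable} gives $u\ge v$. The pairs of weights $(a,\mu)$ and $(\mu,d)$ also satisfy \rf{disad}. Applying the same argument to them gives $u\ge g$ and $g\ge v$. This proves (ii), and (i) follows by \rf{equity}.

Condition (i) rules out a reversing instance, so it remains to prove (iv) when $H$ has none. We first show that the points of $H_{xy}$ can be moved toward the diagonal. Suppose $(s',t)\in H_{xy}$ and $t<s<s'$, but $(s,t)\notin H_{xy}$. The closed set $\{z:(z,t)\in H_{xy}\}$ contains $t$ and $s'$, so its complement has a component $(s_0,s_1)$ inside $[t,s']$. Take $\phi(y)=t$ and take $\phi(x)$ strictly between $(s_0+s_1)/2$ and $s_1$. Then \rf{reverse}(b) gives a reversing instance, a contradiction. In the same way, \rf{reverse}(c) shows that $(s,t')\in H_{xy}$ and $t'<t<s$ imply $(s,t)\in H_{xy}$.

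Now let $\phi\notin H$. By \rf{reverse}(a), there is a pair $\{x,y\}$ on which $\phi$ is not attainable. Since $H$ contains the constants, we may assume that $s=\phi(x)$ exceeds $t=\phi(y)$. If some $h\in H$ had $h(x)\ge s$ and $h(y)\le t$, then two moves toward the diagonal would give $(s,t)\in H_{xy}$, which is false. So the constraint $(x,y,s,t)$ is obeyed by all of $H$ and violated by $\phi$. Taking one such constraint for each $\phi\notin H$ proves (iv).
\end{proof}

The inequality $u\ge v$ also gives a form of the improvability theorem for the rules in \rf{main}(ii) and \rf{fair}. Unlike in \cite{km}, the improving ranking is not required to come from cell averages.

\begin{stmt}\label{improve}
If a rule with $u\ge v$ misranks, then some ranking of the applicants is at least as efficient and at least as equitable at every rate, and strictly better in both respects at some rate.
\end{stmt}

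\begin{proof}
Misranking and $u\ge v$ give $x,y$ with $f(x)>f(y)$ and $u(y)\ge v(x)$. Spread tied applicants evenly over their block of the ranking. Some position then has a positive mass of $A$-applicants with features $y$ ahead of it, and a positive mass of $D$-applicants with features $x$ behind it. Exchange the places of equal masses of these two kinds. At every rate this can only replace the first kind by the second, and at the chosen position it replaces a positive mass.
\end{proof}

\subsection{Classes Invariant Under Shifts}

\begin{proof}[Proof of \rf{shift}]
{\bf Part (b).} Lipschitz classes satisfy \rf{main}(iv). They are preserved by all repairs, so if $f\notin H$ then \rf{stable} gives an $x$ with $u(x)>v(x)$, and equity falls strictly at some rate by \rf{equity}.

Conversely, suppose $H$ satisfies \rf{main}(iv), and let $m(x,y)=\sup_{h\in H}(h(x)-h(y))\ge0$. Then $H\subseteq H_m$. Let $\phi\in H_m$ and $0<\tau<1$. If $\tau\phi$ violated a defining constraint $(x,y,s,t)$ of $H$, we would have $s-t<m(x,y)$, and a shift of some member of $H$ would violate it too. So $\tau\phi\in H$, and $\phi\in H$ because $H$ is closed.

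\medskip\noindent{\bf Part (a).} Let $H$ be a monotone class. At a given rate, let $P$ be the cutoff of $(g,g)$, and let $Q$ be the cutoff of $(u,v)$, with threshold $\theta$. For small $\tau>0$, the functions $u+\tau P(g)$ and $u-\tau Q(u)$ belong to $H$. Optimality of $u$ gives $\sum a(f-u)(Q(u)-P(g))\ge0$, and so
$$\sum a\,(f-\theta)(Q(u)-P(g))\ \ge\ \sum a\,(u-\theta)(Q(u)-P(g)).$$
Every term on the right is non-negative. The same holds for $d$ and $v$. When we add the two inequalities, the multiples of $\theta$ on the left cancel, because both rules admit the same mass. So efficiency does not fall. If $f\notin H$, choose a rate as in \rf{equity} with $v(x)<\theta<u(x)$. One of the two terms at $x$ is then positive, and efficiency rises strictly.

Conversely, suppose $H$ has the property in (a). Then $H=H_m$, with $m$ defined as in part (b). Suppose that $0<m(x,y)=M<\infty$. By convexity and shift invariance, $H_{xy}$ is the set where $-m(y,x)\le s-t\le M$. Use the example of Section~\ref{sec:twopoint} on $\{x,y\}$, scaled so that $f(x)=5M$. Give the other feature vectors fixed distinct productivities, and masses that satisfy \rf{disad} and tend to $0$. On $\{x,y\}$ the fits converge to the unique minimizers over $H_{xy}$, which are $g=(3M,2M)$, $u=(4M,3M)$ and $v=(2M,M)$. At rate $1/2$ the efficiency tends to $5M$ before splitting and to $15M/4$ after it, a contradiction.

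\medskip\noindent{\bf Part (c).} By shift invariance, each fit has the same mean as $f$ under its own weights. Both assertions about mean scores are therefore equivalent to
\begin{equation}\label{eq:mean}
E[(f-g)\,p]\ge0 .
\end{equation}
Suppose $H$ is closed under compressions. Choose a strictly increasing Lipschitz $F:\R\to\R$ with $F\circ f=p$. For small $\tau>0$ we have $g-\tau F(g)\in H$, so optimality gives $E[(f-g)F(g)]\ge0$. Hence $E[(f-g)p]\ge E[(f-g)(F(f)-F(g))]$, which is positive unless $f=g$.

Conversely, suppose \eqref{eq:mean} always holds, and let $\mu$ be uniform. Let $f$ be injective and let $q:X\to\R$ be non-decreasing in $f$. Using $p=\frac12+\tau(q+\tau f)$ and letting $\tau\downarrow0$, we get $E[(f-g)q]\ge0$ for every $\mu$-fit $g$.

Now let $h\in\R^X$ be injective, let $\psi$ be a compression, and put $q=h-\psi(h)$ and $f_\tau=h-\tau q$. For $0\le\tau<1$, the function $f_\tau$ has the same strict order as $h$, and $q$ is non-decreasing in this order. If $g$ is a $\mu$-fit of $f_\tau$, the upper right derivative of the squared distance from $f_\tau$ to $H$ is at most $-2E[(f_\tau-g)q]\le0$. This distance is continuous in $\tau$, so $\psi(h)=f_1$ is no farther from $H$ than $h$ is. Letting $h$ tend to any member of $H$ shows that $H$ is closed under $\psi$.

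\medskip\noindent{\bf Linear spaces.} A partition class has the property in (a), which implies that in (b), which by \rf{main}(ii) implies that in (c). If a linear space $H$ has the property in (c), then it contains $\max\{h,h'\}=h'+\max\{h-h',0\}$ for $h,h'\in H$, and likewise minima. So $H=H_m$ as in part (b). Linearity makes $m$ symmetric with values in $\{0,\infty\}$.
\end{proof}

\section{Proof of Second Result: Bias at Almost Every Budget}

A complexity scale need not contain the repairs of a rule at the same budget. But at most budgets, slightly more complexity buys very little accuracy, so the gain in \rf{repair} must be small. This counting step is due to B{\l}asiok et al.\ \cite{bghkn}.

\begin{proof}[Proof of \rf{budget}]
Let $L_n\in[0,1]$ be the infimum of the loss over $\mathcal C_n$. This sequence is non-increasing, so $\sum_n(L_n-L_{n+\kappa})\le\kappa$. Hence at most $2\kappa/\eta$ budgets have $L_n-L_{n+\kappa}>\eta/2$. At any other budget, no repair lowers the loss of $(u,v)$ by more than $\eta$.

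Let $\nu=p-F\circ f$. Choose a random threshold in $[0,1]$ whose distribution function $G$ equals $F$ almost everywhere on $[0,1]$. Each $I_b$ lies in $(-\infty,1]$. For almost every $s\in[0,1]$, the integrand in \rf{repair} is at least $\lambda(s-f)^2-|\nu|\,|s-f|-b$. For $s<0$ it equals $(f-s-b)p$, which is at least $\lambda f^2-|\nu|f-b$ because $p\ge\lambda f-|\nu|$. Writing $s_+=\max\{s,0\}$, in both cases it is at least
$$\frac\lambda2(s_+-f)^2-\frac{\nu^2}{2\lambda}-b .$$
Let $N_b$ be the $3$-norm of the length of $I_b$. By \rf{repair} and H\"older's inequality,
\begin{equation}\label{eq:master}
\eta\ \ge\ \lambda\,E\left[\int_{I_b}(s_+-f)^2\,ds\right]-N_b\left(\frac{\xi^2}{\lambda}+2b\right).
\end{equation}

For (a), take $b=0$. Then $I_0\subseteq[0,1]$, so the integral is at least $|I_0|^3/12$. If $N_0>\beta$, then $\xi<\lambda N_0/5$ and $\eta<\lambda N_0^3/27$. Inequality \eqref{eq:master} would give $\frac1{27}>\frac1{12}-\frac1{25}$, which is false.

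For (b), we may assume $c\le1$, since $e\le1$ and $\lambda\le1$. Take $b=2c$, so that $N_b\le2c+N_0\le3c$. Where $u-v\le c$, the interval $I_b$ contains both $[u-2c,u-c]$ and $[v-c,v]$. On the first of these, $(s_+-f)^2\ge(u-f)^2-4c$. On the second, $(s_+-f)^2\ge(v-f)^2-2c$. Since $e$ is an average of $(u-f)^2$ and $(v-f)^2$, the integral there is at least $c(e-4c)$. Dividing \eqref{eq:master} by $\lambda c$ gives
$$E[\,e\cdot\one\{u-v\le c\}\,]\ \le\ 4c+\frac{\eta}{\lambda c}+\frac{3\xi^2}{\lambda^2}+\frac{12c}{\lambda}
\ \le\ 4c+\frac{c^2}{27}+\frac{3c^2}{25}+\frac{12c}{\lambda}\ \le\ \frac{17c}{\lambda}.$$
The last assertion follows by taking $c=\lambda L/34$ and using $e\le1$.
\end{proof}

A penalty of order $\lambda L$ is the most that can be guaranteed. Suppose that $p=\frac12+\lambda(f-Ef)$ with $\lambda\le\frac12$, and that every $\mathcal C_n$ consists of the pairs of constants. The best rule has $u-v=4\lambda\,\mathrm{Var}f$ and $L\ge\frac34\mathrm{Var}f$, so $u-v\le6\lambda L$.

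\section{The Role of the Disadvantage Condition}\label{sec:disad}

Apart from allowing ties, \rf{disad} cannot be weakened if $u\ge v$ is to hold for all classes defined by similarity constraints. Indeed, take $f(x)>f(y)$ and the class whose only restriction is $h(x)=h(y)$. Then $u\ge v$ says exactly that $a(x)/d(x)\ge a(y)/d(y)$.

Bias in mean scores needs much less. Kleinberg and Mullainathan used Simpson's paradox to show that a gap in mean productivity does not suffice for their results. For mean scores it does suffice, provided the model is inaccurate enough, and there is an exact threshold. Drop \rf{disad}, and assume only that $A$ has the higher mean productivity. Equivalently, the correlation $\rho$ between $f$ and $p$ is positive.

\begin{stmt}\label{threshold}
Let $K=\R$ and let $H$ be closed under scalar multiples and adding constants. Let $g$ be a $\mu$-fit, and put $R=(\mathrm{Var}\,g/\mathrm{Var}f)^{1/2}$. If $R<\rho$, then splitting strictly raises the mean score of $A$ and strictly lowers that of $D$. For every population and every $R\in(\rho,1)$, there is a linear regression on one feature with this value of $R$ for which the opposite happens.
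\end{stmt}

\begin{proof}
As in \eqref{eq:mean}, we need the sign of $E[zp]$, where $z=f-g$. Standardize $f$ and $p$ to have mean $0$ and variance $1$, and write $p=\rho f+q$, with $q\perp f$ and $E[q^2]=1-\rho^2$. Optimality makes $z$ orthogonal to $1$ and $g$, so $E[zf]=E[z^2]=1-R^2$. The component of $z$ orthogonal to $f$ therefore has squared norm $R^2(1-R^2)$. By Cauchy--Schwarz,
$$E[zp]\ \ge\ \sqrt{1-R^2}\left(\rho\sqrt{1-R^2}-R\sqrt{1-\rho^2}\right).$$
The right side is positive for $R<\rho$ and negative for $\rho<R<1$. Equality holds for the regression on the feature $Rf+q\sqrt{(1-R^2)/(1-\rho^2)}$.
\end{proof}

\section{Further Related Work}

Our model and questions come from \cite{km}, which builds on the theory of statistical discrimination \cite{phelps}. Later work has studied how refining a calibrated predictor helps fair selection \cite{gkr}, and how the available inputs shape the frontier between fairness and accuracy \cite{llmo}. We know of no earlier classification of the function classes for which the bias theorem holds.

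It has been known since \cite{dwork} that individual fairness need not give parity between groups; see also \cite{xs}. R\"az \cite{raz} shows that a predictor can be deliberately made discriminatory while remaining individually fair. In \rf{fair}, the discrimination is forced by accuracy alone, and it falls on applicants who differ only in group membership. Monotonicity has likewise been proposed as a fairness requirement \cite{cw}, and \rf{shift}(a) applies to it.

Several of our tools have classical sources. The repair adapts an idea of Karlin and Rubin \cite{kr}, and lattices and likelihood ratios are the standard hypotheses of monotone comparative statics \cite{athey,ms}. That sublattices of a product are determined by pairs of coordinates is due to Topkis \cite{topkis} and Baker and Pixley \cite{bp}, so the equivalence of (iii) and (iv) in \rf{main} is essentially known. What is new is their equivalence with (i) and (ii). The closest converse we know characterizes the convex sets whose metric projection is monotone in the point being projected \cite{no}. In our setting that point is fixed, the weights change, and the set need not be convex.

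The efficiency argument in \rf{shift}(a) uses the usual optimality conditions of isotonic regression \cite{rwd}. The converse in \rf{shift}(c) follows the distance argument for flow-invariant sets \cite{brezis}, and \rf{threshold} is an application of the bound on the transitivity of correlation \cite{lso}. Finally, B{\l}asiok et al.\ \cite{bghkn} prove that optimal networks of most sizes are multicalibrated. Our second result combines their count of exceptional sizes with the repair, which identifies the direction and size of the gap between the two groups' scores.

\section{Conclusion}

A restriction on a predictor is guaranteed to turn disadvantage into bias against each individual exactly when it consists of requirements to treat pairs of applicants similarly. Stereotypes are restrictions of this kind, and so is individual fairness. Limits on the number of parameters generally are not, and for linear models the effect can be entirely reversed. Once a family of models can cheaply take minima and maxima, however, the bias returns in approximate form at almost every budget.

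Two questions seem especially natural. One is to classify the model classes whose fits are always improvable, going beyond \rf{linear} and \rf{improve}. The other is to find the analogue of our classification when predictions are vectors, so that scores have no single order.

\end{document}
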